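# On the metric type of copula spaces: an almost Lipschitz Hilbert cube in dimension two only

Claude

*Autonomous unpublished manuscript*

**Abstract.** The family $\mathcal C_d$ of $d$-dimensional copulas with the uniform metric is known to be homeomorphic to the Hilbert cube for every $d\ge2$. We show that the possible regularity of such a homeomorphism depends on $d$. For $d=2$ we construct a homeomorphism onto $\prod_{j\ge1}[0,1/j]$, with the supremum metric, which changes distances by at most logarithmic factors. For $d\ge3$ a polynomial loss is unavoidable: if a homeomorphism from $\mathcal C_d$ onto a product of intervals with the supremum metric is $\alpha$-Hölder and its inverse is $\beta$-Hölder, then $\alpha\beta\le6/7$. The same bound holds for local and for redundant coordinates. Hence $\mathcal C_d$ is almost Lipschitz equivalent to such a product if and only if $d=2$. No such equivalence exists for quasi-copulas, or for bivariate extreme-value, diagonal, Bertino or biconic copulas.

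*MSC 2020:* 62H05, 54F65, 51F30.

*Keywords:* Copula, quasi-copula, Hilbert cube, Hölder homeomorphism.

## 1. Introduction

The families $\mathcal C_d$ of $d$-dimensional copulas and $\mathcal Q_d$ of quasi-copulas are compact convex sets with respect to the uniform metric $d_\infty$ (see [5]). A copula satisfies one inequality for every box, so its values cannot be chosen independently. One may ask whether a change of coordinates removes these constraints, that is, whether all copulas can be described by a sequence of numbers, each varying freely in an interval.

Topologically the answer is yes: Liu and Yang [8] proved that $\mathcal C_d$ is homeomorphic to the Hilbert cube. Durante, Fernández Sánchez and Trutschnig [3] obtained the same conclusion for $\mathcal Q_d$ and for many subfamilies, and showed that these subfamilies sit in their ambient spaces like faces of the cube; see also [12]. As noted in [3], Keller's theorem [6] implies that the homeomorphism type itself carries no information on size. These results also come without estimates, so they leave open whether errors in the coordinates are comparable to errors in the copula.

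The closest quantitative results known to us come from other fields. Medina [10] constructed Hölder retractions onto compact convex sets that are approximated exponentially fast by finite-dimensional sections. Wei and Yi [13], building on Chazelle [1], encoded planar point sets in a binary tree in which rounding errors accumulate only logarithmically.

Here we determine for which $d$ the space $\mathcal C_d$ has free coordinates that almost preserve distances. Let
$$\mathcal H=\prod_{j\ge1}[0,1/j]$$
carry the supremum metric. We construct a homeomorphism $h:\mathcal C_2\to\mathcal H$ such that both $h$ and $h^{-1}$ have modulus of continuity at most $c\,t\log^\kappa(2/t)$, with absolute constants $c,\kappa$ (Theorem 3.3). Up to logarithmic factors, this identifies the metric space of all bivariate copulas.

For $d\ge3$ the situation is different. Suppose that a non-empty open subset of $\mathcal C_d$ is encoded by an $\alpha$-Hölder map into a product of intervals with the supremum metric, and is decoded by a $\beta$-Hölder map that turns every point of the product into a copula. We prove that $\alpha\beta\le6/7$ (Theorem 4.4). In particular, the homeomorphic spaces $\mathcal C_2$ and $\mathcal C_3$ cannot be identified without a polynomial distortion of distances.

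As a by-product, for $d\ge3$ the retractions $\mathcal Q_d\to\mathcal C_d$ provided by [3] cannot be Hölder of any order above $6/7$. We also show that $\mathcal Q_d$ and four of the bivariate families in [3] fail to be almost Lipschitz cubes (Theorem 5.2), although the latter are generated by a single univariate function.

Section 2 fixes the notation and proves a quantitative Keller theorem for sets defined by triangular systems of inequalities. Section 3 applies it to bivariate copulas. Section 4 treats $d\ge3$, and Section 5 the remaining families.

## 2. Notation and preliminaries

Throughout, $\|\cdot\|$ is the supremum norm, $\|\cdot\|_2$ the Euclidean norm, and $\ell_\infty(S)$ the space of bounded real functions on $S$. The letter $c$ denotes positive constants that may change from line to line. We write $\lambda$ for Lebesgue measure, $\mu_C$ for the measure of a copula $C$, $\Pi$ for the product copula, and $W,M$ for the Fréchet–Hoeffding bounds. A quasi-copula is a function between $W$ and $M$ that is non-decreasing and $1$-Lipschitz in each variable. Finally, $\operatorname{ent}(K,\varepsilon)$ is the logarithm of the least number of sets of diameter at most $\varepsilon$ covering $K$.

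**Definition 2.1.** A *cube* is a product of compact intervals of bounded lengths, over any index set, with the supremum metric. A map between bounded metric spaces is

- *almost Lipschitz* if it is $\alpha$-Hölder for every $\alpha\in(0,1)$;
- *polylog-Lipschitz* if, for some $c,\kappa$ and all $t\in(0,1]$, points at distance at most $t$ have images at distance at most $c\,t\log^\kappa(2/t)$.

A bijection is an *equivalence* of either kind if it and its inverse have the respective property.

Both classes are closed under composition, and polylog-Lipschitz maps are almost Lipschitz. Taking $n=\lceil\log_2(2/t)\rceil$ shows that $f$ is polylog-Lipschitz whenever
$$\|f(x)-f(x')\|\le c\,n^\kappa\|x-x'\|+2^{-n}\qquad\text{for all }x,x'\text{ and }n\ge1.\tag{1}$$

By McShane's theorem [9], a real $\alpha$-Hölder function on a subset of a metric space, $0<\alpha\le1$, extends to the whole space with the same constant. Extending and truncating each coordinate gives the following.

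**Lemma 2.2.** *Every $\alpha$-Hölder map from a subset of a metric space into a cube has an $\alpha$-Hölder extension to the whole space with values in that cube.*

Put $a_n=2^{-n-2}$.

**Definition 2.3.** Let every index $i$ of a set $I$ have a level $n(i)\in\{0,1,\dots\}$. Suppose that level $n$ consists of $2^n$ *free* indices and at most $n2^n$ *bound* indices. A set
$$X=\{x\in\ell_\infty(I):\ |x_i|\le\rho_i(x)\text{ for all }i\}$$
is *triangular* if $\rho_i\equiv a_{n(i)}$ for free $i$, while for bound $i$
$$0\le\rho_i\le a_{n(i)},\qquad|\rho_i(x)-\rho_i(x')|\le\max_{n(j)<n(i)}|x_j-x_j'|.\tag{2}$$

We cannot turn $X$ into a cube by dividing $x_i$ by $\rho_i(x)$, because $\rho_i(x)$ may vanish. Instead we insert $x_i$ into a sequence of free coordinates, at a position that moves to infinity as $\rho_i(x)\to0$. The motion is the coordinate switching of Wong [14]. What matters for us is that the constant in (ii) below is close to $1$.

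**Lemma 2.4.** *There is $c_0\ge2$ with the following property. Let $a>0$, $\Lambda\ge1$, $q\ge e^{2c_0\Lambda}$ and $B=\prod_{p\ge1}[-aq^{-p},aq^{-p}]$. Then there are bijections $G_\rho:B\to[-\rho,\rho]\times B$, $0\le\rho\le a$, such that*

*(i) $G_\rho$ and $G_\rho^{-1}$ are $c_0q^3$-Lipschitz;*

*(ii) $\|G_\rho(w)-G_{\rho'}(w)\|\le\coth(\Lambda)\,|\rho-\rho'|$ for all $w\in B$.*

*Proof.* Let $O_s$ be the rotation of the plane by the angle $\pi s/2$. Put $R_s(v)=\|v\|\,O_sv/\|O_sv\|$ and $R_s(0)=0$. Then $R_s$ is a bijection of $[-1,1]^2$ with inverse $R_{-s}$, $R_0$ is the identity, and $R_1(v_1,v_2)=(-v_2,v_1)$. Choose $c_0\ge2$ such that $R_s(v)$ is $c_0$-Lipschitz in $s\in[-1,1]$ and in $v\in[-1,1]^2$.

The function $\psi(\xi)=\tanh(\Lambda\xi)/\tanh\Lambda$ is an odd bijection of $[-1,1]$, and
$$1/q\le e^{-2\Lambda}\le\psi'\le2\Lambda\le q.$$

For $\rho>0$ write $1+\log_q(a/\rho)=p+s$ with an integer $p\ge1$ and $s\in[0,1]$. Then $aq^{-p}\le\rho\le aq^{1-p}$. For $w\in B$ put $v_j=w_jq^j/a$ and $(\xi,\zeta)=R_s(v_p,v_{p+1})$. Define $G_\rho(w)=(x,z)$ by
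$$x=(-1)^p\rho\,\psi(\xi),\qquad z_j=\begin{cases}w_j,&j<p,\\ aq^{-p}\zeta,&j=p,\\ q\,w_{j+1},&j>p.\end{cases}$$
The representations $(p,1)$ and $(p+1,0)$ of the same number give the same value. Set $G_0(w)=(0,w)$. Each $G_\rho$ is a bijection.

If $w$ changes by $\delta$, then $(\xi,\zeta)$ changes by at most $c_0\delta q^{p+1}/a$. Hence $x$ changes by at most $c_0q^3\delta$ and $z$ by at most $c_0q\delta$. Conversely, if $(x,z)$ changes by $\delta$, then $(\xi,\zeta)$ changes by at most $\delta q^{p+1}/a$, and $w$ by at most $c_0q\delta$. This proves (i).

For (ii), fix $w$ and put $\vartheta=|\tanh(\Lambda\xi)|$. Since $|ds/d\rho|=1/(\rho\ln q)$, for almost every $\rho$ we have
$$\Big|\frac{dz_p}{d\rho}\Big|\le\frac{c_0}{\ln q}\le1,\qquad
\Big|\frac{dx}{d\rho}\Big|\le|\psi(\xi)|+\frac{c_0\psi'(\xi)}{\ln q}\le\frac{\vartheta+(1-\vartheta^2)/2}{\tanh\Lambda}\le\coth\Lambda .$$
The map $\rho\mapsto G_\rho(w)$ is locally Lipschitz on $(0,a]$. It is continuous at $0$ because $\|G_\rho(w)-G_0(w)\|\le2\rho$. Integration gives (ii). ∎

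**Theorem 2.5.** *Every triangular set is polylog-Lipschitz equivalent to $\mathcal H$.*

*Proof.* Let $B^*=\prod_{j\text{ free}}[-a_{n(j)},a_{n(j)}]$. Numbering the free indices of level $n$ by $2^n,\dots,2^{n+1}-1$ and rescaling the coordinates shows that $B^*$ is bi-Lipschitz equivalent to $\mathcal H$. We construct an equivalence from $B^*$ onto the triangular set $X$.

For $n\ge1$ put $\Lambda_n=1+\ln n$, and let $q_n=2^{m_n}$ be the least power of two with $q_n\ge(en)^{2c_0}$. Then $\coth\Lambda_n\le1+n^{-2}$ and $\sum_nn/q_n<1$. The sequence $K_n=c_0q_n^3$ is non-decreasing and polynomially bounded.

Assign to every bound index $i$ of level $n$ free indices $i_1,i_2,\dots$ with $n(i_p)=n+pm_n$, using no free index twice. This is possible because the number of indices required on level $l$ is at most
$$\sum_{n:\ n+m_n\le l}n2^n\le2^l\sum_n\frac n{q_n}<2^l.$$
Since $a_{n(i_p)}=a_nq_n^{-p}$, the coordinates $i_1,i_2,\dots$ range over the set $B$ of Lemma 2.4 for $(a,\Lambda,q)=(a_n,\Lambda_n,q_n)$. Denote the corresponding maps by $G^n_\rho$.

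Given $w\in B^*$, we define $x$ in stages. In stage $0$, put $x_j=w_j$ for all unassigned free $j$. In stage $n\ge1$, put
$$\big(x_i,(x_{i_p})_p\big)=G^n_{\rho_i(x)}\big((w_{i_p})_p\big)\tag{3}$$
for all bound $i$ of level $n$. All coordinates of level below $n$ are known before stage $n$, so $\rho_i(x)$ is already determined by (2). The resulting map $B^*\to X$ is a bijection: for given $x\in X$, the equations of all stages have exactly one solution $w$.

Let $w,w'$ correspond to $x,x'$. Let $e_n$ be the supremum of $|x_j-x'_j|$ over the coordinates defined up to stage $n$. Then $e_0\le\|w-w'\|$, and Lemma 2.4 and (2) give
$$e_n\le(1+n^{-2})e_{n-1}+K_n\|w-w'\|.$$
As $\prod_n(1+n^{-2})<\infty$, we get $e_n\le c\,nK_n\|w-w'\|$. Coordinates of level above $n$ differ by less than $2^{-n}$, so $w\mapsto x$ satisfies (1).

Conversely, let $i$ be bound of level $n$. Write $\rho=\rho_i(x)$, $\rho'=\rho_i(x')$, $b=(w_{i_p})_p$ and $b'=(w'_{i_p})_p$. Then
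$$\|b-b'\|\le K_n\|G^n_\rho(b)-G^n_\rho(b')\|\le K_n\big(\|x-x'\|+2|\rho-\rho'|\big)\le3K_n\|x-x'\|.$$
A free index of level at most $n$ is either unassigned or assigned to an index of level below $n$. Thus $\|w-w'\|\le3K_n\|x-x'\|+2^{-n}$, and the inverse satisfies (1) too. ∎

## 3. The family of all bivariate copulas

We first describe a copula by countably many univariate functions that can be chosen independently of each other. One step of the construction is a rectangular patchwork along a vertical section [4]. Its iteration is a continuous version of the tree in [1, 13], and the upper bound in Lemma 3.1 corresponds to the error analysis in [13, Section 2].

For a dyadic interval $J\subseteq[0,1]$ let $\mathcal L_J$ be the set of non-decreasing $1$-Lipschitz functions $f$ on $[0,|J|]$ with $f(0)=0$ and $f(|J|)=|J|/2$. Equip $\mathcal T=\prod_J\mathcal L_J$ with the metric $\|f-f'\|=\sup_J\|f_J-f_J'\|$.

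For $C\in\mathcal C_2$ put $F_J(y)=\mu_C(J\times[0,y])$. This is a continuous non-decreasing map onto $[0,|J|]$. If $J^-,J^+$ are the left and right halves of $J$, then $F_J=F_{J^-}+F_{J^+}$. Hence there is a unique $f_J\in\mathcal L_J$ with
$$F_{J^-}=f_J\circ F_J.\tag{4}$$
Set $\Phi(C)=(f_J)_J$.

**Lemma 3.1.** *The map $\Phi:\mathcal C_2\to\mathcal T$ is a bijection. With $t=\|\Phi(C)-\Phi(C')\|$ we have*
$$t/2\le d_\infty(C,C')\le nt+2^{-n}\qquad\text{for all }n\ge1.$$

*Proof.* Let $J=[a,b]$ have midpoint $m$, and put $g=C-C'$. By (4),
$$C(m,y)=C(a,y)+f_J\big(C(b,y)-C(a,y)\big).$$
Subtract the same identity for $C'$. The difference quotients of the component $f'_J$ of $\Phi(C')$ lie in $[0,1]$, so there is $\theta\in[0,1]$ with
$$g(m,y)=(1-\theta)g(a,y)+\theta g(b,y)+(f_J-f_J')(F_J(y)).\tag{5}$$
Since $F_J$ is onto, (5) gives $t\le2\|g\|$.

Starting from $g(0,y)=g(1,y)=0$, identity (5) also gives $|g(x,y)|\le nt$ for all multiples $x$ of $2^{-n}$, by induction. Copulas are $1$-Lipschitz in $x$, so the upper bound follows. In particular $\Phi$ is injective.

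Given $f\in\mathcal T$, start with $F_{[0,1]}(y)=y$ and define all $F_J$ by (4) and $F_{J^+}=F_J-F_{J^-}$. Each $F_J$ is continuous and non-decreasing from $0$ to $|J|$. Therefore
$$C_n(x,y)=\sum_{|J|=2^{-n}}2^n\lambda(J\cap[0,x])\,F_J(y)$$
is a copula, and $\mu_{C_n}(J\times[0,y])=F_J(y)$ whenever $|J|\ge2^{-n}$. Any limit point $C$ of $(C_n)$ satisfies $\Phi(C)=f$. ∎

**Lemma 3.2.** *There are a triangular set $X$ and a bijection $\Psi:\mathcal T\to X$ such that, with $t=\|\Psi(f)-\Psi(f')\|$,*
$$t/2\le\|f-f'\|\le nt+2^{-n}\qquad\text{for all }n\ge1.$$

*Proof.* The indices are the pairs $i=(J,K)$, where $J\subseteq[0,1]$ and $K=[a,b]\subseteq[0,|J|]$ are dyadic intervals. The level of $i$ is $n$ if $|K|=2^{-n}$, and $i$ is free if $K=[0,|J|]$. Level $n$ thus has $2^n$ free and $n2^n$ bound indices. For $f\in\mathcal T$ put
$$\Delta_i=f_J(b)-f_J(a),\qquad x_i=f_J\Big(\frac{a+b}2\Big)-\frac{f_J(a)+f_J(b)}2,$$
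and let $\Psi(f)=(x_i)_i$.

For free $i$ we have $\Delta_i=|K|/2$. For every $i$, the increments over the two halves of $K$ are $\Delta_i/2\pm x_i$. Use these two rules to define $\Delta_i(x)$ for every bounded family $x$, and put
$$\rho_i(x)=\tfrac12\big(\min\{\Delta_i(x),\,|K|-\Delta_i(x)\}\big)^+ .$$
By induction,
$$|\Delta_i(x)-\Delta_i(x')|\le2\max_{n(j)<n(i)}|x_j-x_j'|$$
for bound $i$. Hence the functions $\rho_i$ define a triangular set $X$.

If $\Delta_i\in[0,|K|]$, then both numbers $\Delta_i/2\pm x_i$ lie in $[0,|K|/2]$ exactly when $|x_i|\le\rho_i(x)$. So $x\in X$ if and only if every $\Delta_i(x)$ lies in $[0,|K|]$. This says that the $\Delta_i(x)$ are the dyadic increments of a unique $f\in\mathcal T$. Thus $\Psi$ is a bijection onto $X$.

The lower bound is immediate from the definition of $x_i$. Induction over midpoints gives $|f_J-f'_J|\le nt$ at the multiples of $2^{-n}$. Since $f_J-f_J'$ is $1$-Lipschitz, the upper bound follows. ∎

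Combining the two lemmas with (1) and Theorem 2.5 proves our first main result.

**Theorem 3.3.** *There is a polylog-Lipschitz equivalence $h:(\mathcal C_2,d_\infty)\to\mathcal H$. In particular, $h$ and $h^{-1}$ are Hölder continuous of every order below $1$.*

**Remark 3.4.** Some logarithmic loss is necessary. Subdividing the sides of $\mathcal H$ gives
$$\operatorname{ent}(\mathcal H,\varepsilon)\le\sum_{j<1/\varepsilon}\log\frac2{j\varepsilon}\le\frac c\varepsilon.$$
On the other hand, $X$ contains the $2^{(n+1)2^n}$ points with coordinates $\pm a_n$ on level $n$ and $0$ elsewhere. As $\Psi\circ\Phi$ is $4$-Lipschitz, $\operatorname{ent}(\mathcal C_2,\varepsilon)\ge c\,\varepsilon^{-1}\log(1/\varepsilon)$ for small $\varepsilon$. Hence no Lipschitz map sends $\mathcal H$ onto $\mathcal C_2$.

## 4. Copulas of dimension at least three

The obstruction comes from the bivariate marginals. We choose a sparse linear system whose solution space admits no good retraction, and encode it in the trivariate copulas with prescribed bivariate marginals. Periodic repetition then forces any retraction onto $\mathcal C_3$ to respect these marginals very accurately.

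Hadamard matrices were used to construct badly complemented subspaces by Sobczyk [11], and the averaging of nonlinear retractions goes back to Lindenstrauss [7]. That three-way tables with given line sums can encode linear systems is due to De Loera and Onn [2]. We need an encoding whose metric constants do not depend on the size of the system, and give a direct one.

### 4.1. A sparse linear system

Fix $k\ge1$ and put $D=2^k$, $m=D^2$ and $N=2km$. All constants $c$ in this section are independent of $k$.

Define $H$ on $\mathbb R^4$ by $(Hx)_a=\frac12(x_1+x_2+x_3+x_4)-x_a$. It is an orthogonal involution with entries $\pm\frac12$. Index the coordinates of $\mathbb R^m$ by $\{1,2,3,4\}^k$, and let $H_j$ apply $H$ in digit $j$ modulo $k$. The $H_j$ are commuting orthogonal involutions. Any $k$ consecutive ones have the same product $P$, an orthogonal involution with entries $\pm1/D$.

Let $U_0$ be the identity and $U_{j+1}=H_jU_j$. Then $U_{j+k}=PU_j$ and $U_{j+2k}=U_j$. We write elements of $\mathbb R^N$ as $y=(y_j)_{j\in\mathbb Z/2k\mathbb Z}$ with $y_j\in\mathbb R^m$, and set
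$$Y=\{(U_jv)_j:\ v\in\mathbb R^m\}=\{y:\ y_{j+1}=H_jy_j\text{ for all }j\}.$$

The relation $z=Hx$ in $\mathbb R^4$ is equivalent to the six equations
$$z_a+z_b-x_{a'}-x_{b'}=0,\qquad\{a,b,a',b'\}=\{1,2,3,4\}.$$
Indeed, the left-hand side equals $(z-Hx)_a+(z-Hx)_b$, and each coordinate of a vector is half a signed sum of three such pair sums. Hence $Y=\ker A$ for a matrix $A$ with entries $0,\pm1$, with four non-zero entries in each row and six in each column. Moreover $\|y_{j+1}-H_jy_j\|\le2\|Ay\|$ for all $y\in\mathbb R^N$. By orthogonality,
$$\|y_j-U_jy_0\|_2\le4kD\,\|Ay\|\qquad\text{for all }j.\tag{6}$$

Put
$$T=96N,\qquad\tau=\frac1{kTD^2},\qquad Y_0=\{y\in Y:\ \|y\|\le1/T\}.$$

**Lemma 4.1.** *Let $L\ge1$ and let $F:\mathbb R^N\to\mathbb R^N$ be continuous. Suppose that for all $x,x'\in\mathbb R^N$ and $y\in Y_0$*
$$F(y)=y,\qquad\|F(x)-F(x')\|\le L(\tau+\|x-x'\|),\qquad\|AF(x)\|\le\frac LD(\tau+\|x-y\|).$$
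*Then $L\ge cD/k^{5/2}$.*

*Proof.* Put $s=D\tau$ and $\varepsilon=Ds=1/(kT)$. Let $\gamma$ and $\Gamma_j$, $j\in\mathbb Z/2k\mathbb Z$, be independent standard Gaussian vectors in $\mathbb R^m$. Define
$$Z_j=\varepsilon U_j\gamma+s\Gamma_j,\qquad V=F(Z),\qquad\delta=\tau+\operatorname{dist}(Z,Y_0).$$

The maximal modulus of $N$ standard Gaussian variables has $L^4$-norm at most $c\sqrt k$. The vector $(\varepsilon U_j\gamma)_j$ lies in $Y_0$ outside an event of probability at most $2Ne^{-k^2/2}\le cD^{-4}$. Compare $Z$ with this vector off that event, and with $0$ on it. This gives
$$(\mathbb E\delta^2)^{1/2}\le\tau+c\sqrt k\,(s+\varepsilon/D)\le c\sqrt k\,s.$$
The hypotheses imply $\|V-Z\|\le2L\delta$ and $\|AV\|\le L\delta/D$.

We estimate $S=\varepsilon^{-1}\mathbb E\langle V_0,\gamma\rangle$ in two ways. Since $\mathbb E\langle Z_0,\gamma\rangle=\varepsilon m$, the Cauchy–Schwarz inequality gives
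$$S\ge m\big(1-cL\sqrt k/D\big).\tag{7}$$

The centred vector $\gamma/\varepsilon-\sum_jU_j^\top\Gamma_j/s$ and $Z$ are jointly Gaussian and uncorrelated, hence independent. Consequently
$$S=\frac1s\sum_j\mathbb E\langle U_jV_0,\Gamma_j\rangle=\frac1s\sum_j\mathbb E\langle U_{j+k}V_0,P\Gamma_j\rangle.\tag{8}$$
By (6), replacing $U_{j+k}V_0$ by $V_{j+k}$ changes each expectation by at most $ck^{3/2}Ls\,m/D$.

Now let $P_b$ be a row of $P$ and $\zeta=\langle P_b,\Gamma_j\rangle$. Obtain $Z'$ from $Z$ by replacing $\Gamma_j$ with $\Gamma_j-\zeta P_b$. Then $Z'$ is independent of the standard Gaussian variable $\zeta$, and $\|Z-Z'\|=s|\zeta|/D$. Therefore
$$|\mathbb E\,\zeta V_{j+k,b}|=\big|\mathbb E\,\zeta\,(F(Z)-F(Z'))_{j+k,b}\big|\le L(\tau+s/D)=2Ls/D.$$
Summing over the $m$ rows and the $2k$ values of $j$ in (8) gives $S\le ck^{5/2}mL/D$. Comparison with (7) proves the lemma. ∎

### 4.2. Copulas with prescribed bivariate marginals

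For a function $g$ on $[0,1]^3$ let $\|g\|_\partial$ be the supremum of $|g|$ on the boundary. For two copulas, $\|C-C'\|_\partial$ is the largest uniform distance between their corresponding bivariate marginals.

**Lemma 4.2.** *There are a copula $C_0\in\mathcal C_3$, a linear map $y\mapsto g_y$ from $\mathbb R^N$ into the continuous functions on $[0,1]^3$, and an $8$-Lipschitz map $\pi:\mathcal C_3\to\mathbb R^N$ such that*

*(i) $\|g_y\|\le72\|y\|$ for all $y\in\mathbb R^N$;*

*(ii) for $y\in Y_0$ we have $\|g_y\|_\partial=0$, $C_0+g_y\in\mathcal C_3$ and $\pi(C_0+g_y)=y$;*

*(iii) $\|A\pi(C)\|\le c\,\|C-C_0\|_\partial$ for all $C\in\mathcal C_3$.*

*Proof.* **The table.** We construct finite sets $S_1,S_2,S_3$ and a set $E\subseteq S_1\times S_2\times S_3$ of signed cells. A *plane* is obtained by fixing one coordinate, and a *line of direction $j$* by fixing all but the $j$-th. A line is *empty* if it misses $E$.

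For every row $e$ of $A$ introduce $p_e,q_e\in S_1$ and $u_e^+,u_e^-\in S_2$. For every column $i$ introduce $w_{i,1},\dots,w_{i,6}\in S_2$ and $(i,+),(i,-)\in S_3$. Number the rows $e$ with $A_{ei}\ne0$ cyclically as $e_1,\dots,e_6$.

For $\sigma=\pm1$ and $l=1,\dots,6$, let $u$ be the element $u_{e_l}^\pm$ whose superscript is the sign of $\sigma A_{e_li}$. Put into $E$ the following four cells with third coordinate $(i,\sigma)$:

| first two coordinates | $(p_{e_l},u)$ | $(q_{e_l},u)$ | $(q_{e_l},w_{i,l})$ | $(p_{e_{l+1}},w_{i,l})$ |
|---|---|---|---|---|
| sign | $\sigma$ | $-\sigma$ | $\sigma$ | $-\sigma$ |

Thus column $i$ owns $48$ cells, which form two cycles of length $24$ with alternating signs. The construction has the following properties.

(a) Every plane contains at most $24$ cells of $E$.

(b) Every cell outside $E$ lies on an empty line of direction $1$ or $3$. Indeed, each element of $S_2$ occurs in $E$ with exactly two elements of $S_1$, and every cycle that uses it contains both pairs.

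(c) The line of direction $3$ over $(p_e,u_e^+)$ contains exactly one cell of $E$ for each $i$ with $A_{ei}\ne0$, and this cell has sign $A_{ei}$. Up to a common sign, the same holds over $(p_e,u_e^-)$ and $(q_e,u_e^\pm)$.

(d) Every other non-empty line contains exactly two cells of $E$. They have the same owner and opposite signs. These lines connect all $48$ cells of a column, the two cycles being linked by the lines over $(q_{e_l},w_{i,l})$.

Now take the disjoint union of this structure and a twin copy with all signs reversed, keeping the names $S_j$ and $E$. Properties (a) and (b) persist, and (c) and (d) hold in each copy, up to the reversal of signs. We have $|E|=96N=T$. Order each $S_j$ so that every original element is immediately followed by its twin.

**The copulas.** Divide the $j$-th axis into consecutive intervals indexed by $S_j$. The length of an interval is $1/T$ times the number of cells of $E$ in the corresponding plane. Cells, lines and planes now become boxes in $[0,1]^3$. Spreading mass $1/T$ uniformly over each cell of $E$ defines a copula $C_0$.

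Let $g_y$ be the distribution function of the signed measure that spreads mass $\pm y_i$ uniformly over each cell owned by $i$, according to its sign. In a box $[0,x]$ with $x$ a grid point, the contributions of a cell and its twin cancel unless the original cell lies in one of the three last planes of the box. By (a), $|g_y(x)|\le72\|y\|$. Since $g_y$ is multilinear on each cell, (i) follows.

For each $i$ fix an original cell $R_i$ of positive sign owned by $i$, and put
$$\pi(C)_i=\mu_C(R_i)-1/T.$$
This map is $8$-Lipschitz. If $y\in Y_0$, then the signed measure vanishes on every line by (c) and (d), and $|y_i|\le1/T$ for all $i$. This gives (ii).

**Proof of (iii).** Let $\nu=\mu_C-\mu_{C_0}$ and $\eta=4\|C-C_0\|_\partial$. Then $|\nu(R)|\le\eta$ for every box $R$ having $[0,1]$ as one of its sides.

Fix a non-empty line $\ell$. By (b), its cells outside $E$ are covered by empty lines that cross $\ell$. By (a), the empty lines crossing $\ell$ in a given direction form at most $25$ boxes with a full side. On these boxes $\mu_{C_0}$ vanishes, so each has $\mu_C$-measure at most $\eta$. Since $\mu_C$ is non-negative, the cells of $\ell$ outside $E$ have total mass at most $50\eta$. Hence
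$$\Big|\sum_{R\in E,\ R\subseteq\ell}\nu(R)\Big|\le51\eta.\tag{9}$$
By (d) and (9), every original cell $R$ owned by $i$ satisfies $|\operatorname{sign}(R)\,\nu(R)-\pi(C)_i|\le c\eta$. Applying (9) to the line over $(p_e,u_e^+)$ and using (c), we get $|(A\pi(C))_e|\le c\eta$. ∎

### 4.3. The Hölder exponent

**Lemma 4.3.** *If $r:\ell_\infty([0,1]^3)\to\mathcal C_3$ is $\alpha$-Hölder, $0<\alpha\le1$, and fixes every copula, then $\alpha\le6/7$.*

*Proof.* For a bounded function $g$ put $g^\sharp(x)=D^{-3}g(Dx\bmod1)$. For $C\in\mathcal C_3$ let $C^*$ be the copula that places a rescaled copy of $\mu_C$, of mass $D^{-3}$, in each of the $D^3$ grid cubes of side $1/D$. Let $C^\flat$ be the copula whose measure is the image of $\mu_C$ under $x\mapsto Dx\bmod1$.

Then $(C^*)^\flat=C$. For $y\in Y_0$ the function $g_y$ vanishes on the boundary, so
$$(C_0+g_y)^*=C_0^*+g_y^\sharp.\tag{10}$$

The value $C^\flat(x)$ is the $\mu_C$-measure of a union of $D^3$ boxes. If one coordinate of $x$ equals $1$, these merge into $D^2$ boxes. Therefore, for $C,C'\in\mathcal C_3$,
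$$\|C^\flat-C'^\flat\|\le8D^3\|C-C'\|,\qquad\|C^\flat-C'^\flat\|_\partial\le8D^2\|C-C'\|.\tag{11}$$

Put $t=\tau/D^3=(192k^2D^7)^{-1}$. Hölder continuity gives
$$\|r(u)-r(v)\|\le c\,t^{\alpha-1}(t+\|u-v\|),$$
where $c$ may now depend on $r$. Define
$$F(x)=\pi\big(r(C_0^*+g_x^\sharp)^\flat\big),\qquad x\in\mathbb R^N.$$

For $y\in Y_0$, (10) shows that $r(C_0^*+g_y^\sharp)^\flat=C_0+g_y$. Thus $F(y)=y$. Lemma 4.2(i) and the first bound in (11) give
$$\|F(x)-F(x')\|\le c\,t^{\alpha-1}(\tau+\|x-x'\|).$$
Since $C_0+g_y$ agrees with $C_0$ on the boundary, Lemma 4.2(iii) and the second bound in (11) give
$$\|AF(x)\|\le c\,D^{-1}t^{\alpha-1}(\tau+\|x-y\|).$$

Lemma 4.1 therefore applies with $L=c\,t^{\alpha-1}$. It yields
$$(k^22^{7k})^{1-\alpha}\ge c\,2^kk^{-5/2}$$
for every $k$. Letting $k\to\infty$ gives $7(1-\alpha)\ge1$. ∎

Our second main result follows by transferring the lemma to an arbitrary open set.

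**Theorem 4.4.** *Let $d\ge3$, let $U\subseteq\mathcal C_d$ be non-empty and open, and let $B$ be a cube. Suppose that $e:U\to B$ is $\alpha$-Hölder and $p:B\to\mathcal C_d$ is $\beta$-Hölder, where $\alpha,\beta\in(0,1]$, and that $p(e(C))=C$ for all $C\in U$. Then $\alpha\beta\le6/7$.*

*Proof.* Take a checkerboard approximation of some element of $U$, and one of its cells $R$, of mass $b>0$. For $C\in\mathcal C_3$ define $\iota(C)\in\mathcal C_d$ by replacing the uniform mass on $R$ with a rescaled copy of $b\,\mu_C\otimes\lambda^{d-3}$. The map $\iota$ is Lipschitz, and it takes values in $U$ if the grid is fine enough.

For $C\in\mathcal C_d$, restrict $\mu_C$ to $R$ and add uniform mass $(b-\mu_C(R))^+$ on $R$. Normalise this measure and project it onto the first three coordinates. Its distribution function is continuous. It depends on $C$ in a Lipschitz way, because the normalising mass is at least $b$. Let $\varpi(C)\in\mathcal C_3$ be its copula.

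By Sklar's identity and the Lipschitz property of copulas, the copulas of two continuous trivariate distribution functions $G,G'$ differ by at most $4\|G-G'\|$. Hence $\varpi$ is Lipschitz. Clearly $\varpi\circ\iota$ is the identity.

By Lemma 2.2, $e\circ\iota$ extends to an $\alpha$-Hölder map $\bar e:\ell_\infty([0,1]^3)\to B$. The map $\varpi\circ p\circ\bar e$ is $\alpha\beta$-Hölder and fixes every element of $\mathcal C_3$. Now apply Lemma 4.3. ∎

**Corollary 4.5.**

*(i) The space $\mathcal C_d$, $d\ge2$, is almost Lipschitz equivalent to a cube if and only if $d=2$.*

*(ii) Let $d\ge3$. If a homeomorphism from $\mathcal C_d$ onto a cube, onto $\mathcal C_2$, or onto some $\mathcal Q_{d'}$ is $\alpha$-Hölder with $\beta$-Hölder inverse, then $\alpha\beta\le6/7$.*

*(iii) For $d\ge3$, no retraction $\mathcal Q_d\to\mathcal C_d$ is Hölder of order greater than $6/7$.*

*Proof.* Assertion (i) and the case of a cube in (ii) follow from Theorems 3.3 and 4.4. For the target $\mathcal C_2$, compose with the map $h$ of Theorem 3.3.

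For quasi-copulas, consider the cube of all functions $u:[0,1]^{d'}\to[0,1]$, and put
$$\bar u(x)=\inf_y\Big\{u(y)+\sum_i(x_i-y_i)^+\Big\}.$$
This function is non-decreasing and $1$-Lipschitz in each variable, and it equals $u$ if $u\in\mathcal Q_{d'}$. Thus $u\mapsto\max\{W,\min\{M,\bar u\}\}$ is a $1$-Lipschitz retraction of the cube onto $\mathcal Q_{d'}$. Composing with it reduces the remaining assertions to Theorem 4.4. ∎

## 5. Quasi-copulas and families with a univariate generator

The families in this section fail to be almost Lipschitz cubes for a simpler reason: they are much thinner near one of their elements than they are globally. We write $K(x,r)$ for the closed ball in a metric space $K$.

**Lemma 5.1.** *Let $K$ be a compact metric space, $x_0\in K$ and $b>b'\ge0$. Suppose that for all sufficiently small $0<\varepsilon\le r$*
$$\operatorname{ent}(K,\varepsilon)\ge c\,\varepsilon^{-b},\qquad\operatorname{ent}(K(x_0,r),\varepsilon)\le c\,\frac r\varepsilon\,\varepsilon^{-b'}\log\frac1\varepsilon.$$
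*Then $K$ is not almost Lipschitz equivalent to a cube.*

*Proof.* Suppose that $g:K\to B$ is such an equivalence. Let $n(\varepsilon)$ be the number of sides of $B$ longer than $4\varepsilon$, which is finite by compactness. Then $\operatorname{ent}(B,4\varepsilon)\le c\,n(\varepsilon)\log(1/\varepsilon)$. Every ball of radius $2\varepsilon$ in $B$ contains $2^{n(\varepsilon)}$ points at mutual distance $2\varepsilon$. Hence
$$\operatorname{ent}(B,4\varepsilon)\le c\log(1/\varepsilon)\operatorname{ent}\big(B(g(x_0),2\varepsilon),\varepsilon\big).$$
Fix $\eta\in(0,1)$. For small $\varepsilon$, transporting the coverings by $g$ and $g^{-1}$ gives
$$\operatorname{ent}(K,\varepsilon^{1-\eta})\le c\log(1/\varepsilon)\operatorname{ent}\big(K(x_0,\varepsilon^{1-\eta}),\varepsilon^{1+\eta}\big).$$
The hypotheses now imply $b(1-\eta)\le2\eta+b'(1+\eta)$, which is false for small $\eta$. ∎

We recall the relevant parametrisations from [3, Section 3]. Let $\mathcal D$ be the set of diagonals of bivariate copulas, and $\mathcal D_{con}$ the subset of convex ones. Diagonal copulas and Bertino copulas are parametrised by $\mathcal D$, and biconic copulas by $\mathcal D_{con}$. In each case the defining formula is $1$-Lipschitz in $\delta$ and produces a copula with diagonal $\delta$, so the parametrisation is an isometry.

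Let $\mathcal A$ be the set of convex functions $A$ on $[0,1]$ with $\max\{t,1-t\}\le A(t)\le1$. The bivariate extreme-value copulas are
$$C_A(x,y)=(xy)^{A(\ln x/\ln(xy))},\qquad A\in\mathcal A.$$
This parametrisation is bi-Lipschitz, because $\sqrt s\,|\ln s|\le1$ on $(0,1]$ and $C_A(e^{-t},e^{t-1})=e^{-A(t)}$.

**Theorem 5.2.** *With respect to $d_\infty$, none of the following families is almost Lipschitz equivalent to a cube: $\mathcal Q_d$ for $d\ge2$, and the families of bivariate diagonal, Bertino, biconic and extreme-value copulas.*

*Proof.* We apply Lemma 5.1 to $\mathcal D$, $\mathcal D_{con}$, $\mathcal A$ and $\mathcal Q_d$. Call a function unimodal if it is first non-decreasing and then non-increasing.

A unimodal $2$-Lipschitz function $[0,1]\to[0,r]$ is determined up to $\varepsilon$ by $O(r/\varepsilon)$ of its superlevel sets on a grid of $O(1/\varepsilon)$ points. Each of these sets is an interval. So the class of these functions has entropy at most $c(r/\varepsilon)\log(1/\varepsilon)$.

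For $\mathcal D$ and $\mathcal D_{con}$ take $x_0(t)=(2t-1)^+$, and for $\mathcal A$ take $x_0\equiv1$. The functions $\delta-x_0$ and $1-A$ are non-negative and unimodal, so the local bound holds with $b'=0$. For the global bound, perturb $t^2$, respectively $1-t+t^2$, on $[\frac13,\frac23]$ by disjoint smooth bumps of width $w$, height $cw^2$ and arbitrary signs. For small $c$ the perturbed functions remain in $\mathcal D_{con}$, respectively $\mathcal A$. This gives $b=1/2$.

For $\mathcal Q_d$ take $x_0=M$. The function $M-Q$ is non-negative and unimodal along every line parallel to the first axis. Its restrictions to $O(\varepsilon^{1-d})$ such lines determine $Q$ up to $\varepsilon$, so we may take $b'=d-1$. Finally, perturb $\Pi$ on $[\frac13,\frac23]^d$ by disjoint smooth bumps of width $w$, height $cw$ and arbitrary signs. For small $c$ all partial derivatives stay in $[0,1]$, which gives $b=d$. ∎

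## 6. Conclusions

All the families of copulas and quasi-copulas in Theorems 3.3, 4.4 and 5.2 are homeomorphic to the Hilbert cube, but only $\mathcal C_2$ is a cube in the almost Lipschitz sense. It has free coordinates whose supremum distance agrees with $d_\infty$ up to logarithmic factors. From dimension three on, every parametrisation by a cube loses a power of the distance in encoding or decoding, even locally and even with redundant parameters.

We do not claim that the bound $6/7$, or the power of the logarithm produced by Theorem 2.5, is optimal. It also remains open whether $\mathcal C_d$ and $\mathcal C_{d'}$ can be almost Lipschitz equivalent for $d>d'\ge3$.

## References

[1] B. Chazelle, A functional approach to data structures and its use in multidimensional searching, SIAM J. Comput. 17 (1988).

[2] J. A. De Loera, S. Onn, All linear and integer programs are slim 3-way transportation programs, SIAM J. Optim. 17 (2006).

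[3] F. Durante, J. Fernández Sánchez, W. Trutschnig, On families of copulas and quasi-copulas homeomorphic to the Hilbert cube and related results, arXiv:2610.35912 (2026).

[4] F. Durante, S. Saminger-Platz, P. Sarkoci, Rectangular patchwork for bivariate copulas and tail dependence, Comm. Statist. Theory Methods 38 (2009).

[5] F. Durante, C. Sempi, Principles of Copula Theory, CRC Press, 2016.

[6] O.-H. Keller, Die Homoiomorphie der kompakten konvexen Mengen im Hilbertschen Raum, Math. Ann. 105 (1931).

[7] J. Lindenstrauss, On nonlinear projections in Banach spaces, Michigan Math. J. 11 (1964).

[8] Liu, Yang, The topological structures of the spaces of copulas and subcopulas, Fuzzy Sets and Systems (2023).

[9] E. J. McShane, Extension of range of functions, Bull. Amer. Math. Soc. 40 (1934).

[10] R. Medina, Compact Hölder retractions and nearest point maps, arXiv:2205.12708.

[11] A. Sobczyk, Projections in Minkowski and Banach spaces, Duke Math. J. 8 (1941).

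[12] W. Trutschnig, M. Úbeda-Flores, The closed convex hull of all associative copulas is a Z-set in the family of all bivariate Schur concave copulas, and related results, arXiv:2610.33646 (2026).

[13] Z. Wei, K. Yi, The space complexity of 2-dimensional approximate range counting and combinatorial discrepancy, arXiv:1207.4382.

[14] R. Y. T. Wong, On homeomorphisms of certain infinite dimensional spaces, Trans. Amer. Math. Soc. 128 (1967).
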